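# Sharp Limits on Design-Based RCT Tests for Differences in Effects Across Many Baseline Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based theory for randomized controlled trials (RCTs) justifies the usual Wald test that average treatment effects (ATEs) are equal across baseline subgroups. The test is conservative because part of each estimator's variance is not identified. This article determines how much of the lost power any valid test can recover in the worst case. We consider complete randomization with assignment rate $p$, light-tailed outcomes with comparable variances, and $K\to\infty$ subgroups, each larger than $K$ by a logarithmic factor. Suppose the within-subgroup variance of individual effects makes up at most a share $\lambda$ of the Neyman variance bound, where $0<\lambda\le 4p(1-p)$. First, consistent detection requires a noncentrality parameter of about $\lambda K$ rather than order $\sqrt K$, and the Wald test attains this limit. Second, we find the exact detection boundary when at least $K^{1-\beta}$ subgroups have outlying effects and the others are unrestricted. For $\lambda<1$ this boundary has four phases. It is attained by a test built from Hermite functions. In the approximating normal model, no test that is monotone in the absolute t-statistics attains it at intermediate sparsity.

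**Keywords:** Randomized controlled trials; subgroup analyses; finite population inference; minimax testing; sparse detection

## 1. Introduction

Design-based methods treat the potential outcomes of an RCT sample as fixed and base inference on random assignment alone [1,2]. Schochet [3] develops these methods for subgroups defined at baseline. He proves a joint central limit theorem (CLT) for a fixed number of subgroup ATE estimators, and concludes that their equality can be examined with an F-test or chi-square test (his Remark 5). He also notes that each variance contains a term, the variance of the individual effects, that the data do not identify (his Remark 2). His variance estimator omits this term, which makes the test conservative.

For one confidence interval, the omission costs a constant factor in length. For a test that pools many subgroups, it can cost far more. As a motivating example, consider a balanced trial in 200 regions with 5,000 persons each and outcomes of unit variance. Suppose the regional ATEs have a standard deviation of .02. If effects are constant within regions, the normal approximation gives the 5 percent test a power of about 99 percent. If instead a person's two potential outcomes are uncorrelated, the same calculation gives a power below 5 percent.

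The example raises two questions. First, would a different valid test avoid this loss? Second, what can be detected when interest lies in a small fraction of subgroups with unusual effects?

This article answers both questions for completely randomized trials with many large subgroups, under the regularity conditions in Section 3. Let $\lambda$ bound the share of the variance bound that is due to the unidentified term. Our lower bounds require $\lambda\le4p(1-p)$, which is no restriction in a balanced trial.

Theorem 1 shows that the loss cannot be avoided: the Wald test has the optimal detection threshold for total heterogeneity, including the constant. Theorem 2, our main result, gives the exact boundary for detecting that at least $K^{1-\beta}$ of the $K$ subgroups have outlying effects. Here, small differences among the remaining subgroups can mask the outlying ones. The boundary describes exactly how far this masking can go, and we construct a test that attains it without knowledge of $\lambda$ or $\beta$.

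Section 2 reviews earlier work. Section 3 presents the framework and the result for the Wald test. Section 4 treats sparse differences, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Supplementary Materials that follow the text.

## 2. Related work

Our framework is that of Schochet [3], who builds on Li and Ding [2] and Miratrix et al. [4]. Aronow et al. [5] bound the unidentified variance term, and design-based tests for effect variation are developed in [6-8]. Recent work gives design-based minimax theory for estimating an average effect [9-11]. To our knowledge, the limits on the power of all valid tests of equal subgroup effects have not been determined in this framework.

Our results relate most closely to two literatures on normal means. The first concerns sparse detection. Ingster [12] and Donoho and Jin [13] find the detection boundary under known noise, and Cai et al. [14] and Cai and Wu [15] allow the signals to have a different variance or distribution. In these models, the coordinates without a signal follow the known null distribution, so they cannot mask anything. The last two phases of our boundary coincide with the boundary in [14]. The first two lie strictly above it.

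The second literature concerns unknown noise levels. It is known that normally distributed means can be confused with extra noise [16,17]. The lower bound in Theorem 1 carries this idea to potential outcomes, using the familiar gap between sample and population ATEs [18]. Carpentier and Verzelen [17] obtain separation rates, up to constants, when the noise level is unknown and the alternative has a bounded number of nonzero means. Their tests include deconvolution statistics. We leave the other means unrestricted and obtain exact constants.

We also borrow several techniques. Pairing moment-matching priors with unbiased estimators of polynomials goes back to [19,20]. Perturbing a normal prior by Hermite functions is used for estimation lower bounds in [21,22]. Our normal approximation rests on an inequality of Rio [23]; related bounds for permutation statistics are in [24].

## 3. Design-based tests with many subgroups

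Consider $n$ persons with fixed potential outcomes, $Y_i(1)$ and $Y_i(0)$. We call this collection a *population*. The persons are divided at baseline into $K$ subgroups with sizes $n_k$ and shares $\pi_k=n_k/n$. Let $n_{\min}=\min_k n_k$. The subgroup ATEs are $\tau_k=\bar Y_k(1)-\bar Y_k(0)$, and the overall ATE is $\tau=\sum_k\pi_k\tau_k$. We study a sequence of trials that satisfies two conditions:

*(C1): Complete randomization.* For a fixed $p\in(0,1)$, a simple random sample of $np$ persons is assigned to treatment ($T_i=1$), and we observe $y_i=Y_i(T_i)$.

*(C2): Many large subgroups.* As $n\to\infty$, we have $K\to\infty$ and $K(\log n)^5/n_{\min}\to0$.

For equal subgroup sizes, (C2) allows $K$ to grow almost as fast as $\sqrt n$.

For person $i$ in subgroup $k$, let $\varepsilon_i(t)=Y_i(t)-\bar Y_k(t)$. Let $\Omega_k^2(t)$ and $\Omega^2(\tau_k)$ be the variances of $Y_i(t)$ and $Y_i(1)-Y_i(0)$ in the subgroup, with divisor $n_k-1$. Define

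$$v_k=\frac{\Omega_k^2(1)}{p}+\frac{\Omega_k^2(0)}{1-p},\qquad s_k^2=\frac{v_k}{n_k},\qquad \lambda_k=\frac{\Omega^2(\tau_k)}{v_k}. \tag{1}$$

The Cauchy-Schwarz inequality gives $0\le\lambda_k\le1$. The asymptotic variance in [3] is $(1-\lambda_k)s_k^2$, whereas the variance estimator targets the Neyman bound, $s_k^2$. If the two research groups have equal variances, $\lambda_k$ can be as large as $4p(1-p)$.

All populations that we consider satisfy a third condition, with a fixed constant $M>1$:

*(C3): Regularity.* We have $0<\max_k v_k\le M\min_k v_k$, and $\varepsilon_i^2(t)\le v_k(\log n)^2$ for each person $i$ in subgroup $k$ and $t\in\{1,0\}$.

### 3.1. Test statistics and hypotheses

Let $\hat\tau_k$ be the treatment-control difference in means in subgroup $k$, and let $\hat\tau=\sum_k\pi_k\hat\tau_k$. Let $\hat s_k^2$ be obtained by inserting sample variances into (1). This is the estimator in equation (12) of [3] without covariates. Our results also hold if actual research group sizes replace the expected ones.

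The subgroup t-statistics and their targets are

$$Z_k=\frac{\hat\tau_k-\hat\tau}{\hat s_k},\qquad \theta_k=\frac{\tau_k-\tau}{s_k}. \tag{2}$$

The Wald statistic and its noncentrality parameter are

$$Q=\min_{c}\sum_{k=1}^K\frac{(\hat\tau_k-c)^2}{\hat s_k^2},\qquad \Delta=\min_c\sum_{k=1}^K\frac{(\tau_k-c)^2}{s_k^2}. \tag{3}$$

The Wald test rejects when $Q$ exceeds the $1-\alpha$ quantile of $\chi^2_{K-1}$. If a statistic is undefined, we do not reject.

A *test* is any measurable, possibly randomized, rule based on the assignments and observed outcomes. Its *size* is the supremum of its rejection probability over populations that satisfy (C3) and $\tau_1=\dots=\tau_K$. The null hypothesis places no restriction on the $\lambda_k$. Its *minimum power* over a class of populations is the infimum of its rejection probability over that class.

### 3.2. Result for total heterogeneity

Let $\mathcal D(\lambda,D)$ be the class of populations that satisfy (C3), $\max_k\lambda_k\le\lambda$, and $\Delta\ge D$.

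**Theorem 1.** Assume (C1) and (C2). Fix $\alpha\in(0,1)$ and $\lambda\in(0,1]$, and let $D=D_n$ satisfy

$$\frac{D-\lambda K}{\lambda\sqrt{2K}}\to\zeta\in[-\infty,\infty].$$

(a) The Wald test has size at most $\alpha+o(1)$. If $\zeta=\infty$, its minimum power over $\mathcal D(\lambda,D)$ converges to 1.

(b) If $\lambda\le4p(1-p)$ and $\zeta<\infty$, then every sequence of tests satisfies

$$\text{minimum power over }\mathcal D(\lambda,D)\ \le\ \frac{\text{size}}{1-\Phi(\zeta)}+o(1),$$

where $\Phi$ is the standard normal distribution function.

*Remark 1.* For $\lambda\le4p(1-p)$, it follows that both error probabilities can converge to zero if and only if $(D-\lambda K)/\sqrt K\to\infty$. When $\zeta=-\infty$, no test improves on ignoring the data. If effects are constant within subgroups, the proof of (a) needs only $D/\sqrt K\to\infty$.

*Remark 2.* Suppose all $v_k$ equal $v$. Then $\Delta=(n/v)\sum_k\pi_k(\tau_k-\tau)^2$. The smallest between-subgroup variance that can be reliably detected is therefore $K/n$ times $\lambda v$, the bound on the within-subgroup variance of effects.

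*Remark 3.* The null populations in our lower bounds have no effect for any person. The bounds thus also apply to Fisher randomization tests, which need only be valid under the sharp null.

## 4. Sparse differences in subgroup effects

We now ask whether a small fraction of the subgroups differ markedly from the overall ATE. Write $L=\log K$. For $\beta\in(0,1)$ and $r>0$, let $\mathcal S(\lambda,\beta,r)$ be the class of populations that satisfy (C3), $\max_k\lambda_k\le\lambda$, and

$$\#\{k:|\theta_k|\ge\sqrt{2rL}\}\ge K^{1-\beta}. \tag{4}$$

Nothing is assumed about the ATEs of the remaining subgroups.

### 4.1. Detection boundary

For $0<\lambda<1$, let $\omega=\operatorname{arcosh}(1/\lambda)$ and define the continuous function

$$c(t)=\begin{cases}\dfrac1\lambda\left(1-\dfrac{\tanh(t\omega)}{\tanh\omega}\right),&0\le t\le\frac12,\\[2ex] \dfrac{1-t}{\lambda+(1-\lambda)t},&\frac12\le t\le1.\end{cases} \tag{5}$$

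The boundary is

$$r^*(\beta,\lambda)=\max_{0\le t\le\beta}\frac{\beta-t}{c(t)}\quad\text{for }\lambda<1,\qquad r^*(\beta,1)=\beta. \tag{6}$$

**Theorem 2.** Assume (C1) and (C2).

(a) There is a single sequence of tests whose size converges to 0, and whose minimum power over $\mathcal S(\lambda,\beta,r)$ converges to 1 for every fixed $\lambda\in(0,1]$, $\beta\in(0,1)$, and $r>r^*(\beta,\lambda)$.

(b) If $0<\lambda\le4p(1-p)$, $\beta\in(0,1)$, and $0<r<r^*(\beta,\lambda)$, then the minimum power of every sequence of tests over $\mathcal S(\lambda,\beta,r)$ is at most its size plus $o(1)$.

*Remark 4.* For $\lambda<1$, let $\beta_1=(\tanh\omega)/\omega$, $\beta_2=(1+\beta_1)/2$, and $\beta_3=(3+\lambda)/4$. Supplement D.1 shows that $\lambda<\beta_1<\beta_2<\beta_3$ and

$$r^*(\beta,\lambda)=\begin{cases}\lambda\beta,&0<\beta\le\beta_1,\\ \lambda\beta_1\cosh^2(t_\beta\,\omega),&\beta_1\le\beta\le\beta_2,\\ (1+\lambda)(\beta-\frac12),&\beta_2\le\beta\le\beta_3,\\ \left(1-\sqrt{(1-\lambda)(1-\beta)}\right)^2,&\beta_3\le\beta<1,\end{cases} \tag{7}$$

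where $t_\beta\in[0,\frac12]$ solves $\beta=t+\beta_1\cosh^2(t\omega)-\sinh(2t\omega)/(2\omega)$.

*Remark 5.* As $\lambda\to0$, (7) converges to the boundary in [12,13], which is zero for $\beta\le\frac12$. For every $\lambda>0$, it is positive at all $\beta$. In a balanced trial with unrestricted individual effects, the boundary is $r=\beta$. In the standard normal means model, this is the signal strength needed to identify most of the signals individually [25].

### 4.2. An optimal test

Fix $\lambda<1$ and a small $\delta>0$. Let $\psi_j$ be the orthonormal Hermite functions, and set $a^2=\coth\omega$ and $b^2=\frac12\coth(\omega/2)$. With $N$ standard normal, define the smoothing operator

$$(Uf)(w)=Ef\left(\sqrt\lambda\,w+\sqrt{1-\lambda}\,N\right),$$

and the nonnegative function

$$g(w)=K^{-1-\delta}e^{w^2/2}\sum_{j\text{ odd},\ j\le L^2}\min\{1,\sqrt K e^{-j\omega}\}\,\psi_j^2\!\left(\frac{aw}{\sqrt2}\right). \tag{8}$$

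Supplement C.1 gives an explicit finite combination $f$ of the functions $e^{x^2/4}\psi_i(bx)$ that solves $Uf=g$. For $\lambda=1$, we set $f=0$. The test rejects if

$$\Gamma_1(Z)=K^{-1-\delta}\sum_{k=1}^Ke^{Z_k^2/2}\ge1\qquad\text{or}\qquad\Gamma_2(Z)=\sum_{k=1}^Kf(Z_k)\ge1. \tag{9}$$

The test in Theorem 2(a) combines (9) over a slowly growing set of pairs $(\lambda,\delta)$.

The first statistic is close to the harmonic mean p-value statistic [26]. The second addresses masking. Because $g\ge0$, no subgroup with $\lambda_k\le\lambda$ makes a negative expected contribution in the normal approximation, whatever its ATE. Using only odd $j$ keeps the test valid when $\lambda_k>\lambda$.

### 4.3. Monotone tests

Supplement A approximates the $Z_k$ by independent variables $X_k\sim N(\theta_k,1-\lambda_k)$. In this normal model, call a test *monotone* if its rejection probability given the data is a nondecreasing function of $(|X_1|,\dots,|X_K|)$. Examples are the Bonferroni, Simes, Fisher combination, and higher criticism tests.

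**Proposition 1.** Let $0<\lambda<\beta<1$ and $r<r_0=\big(1-\sqrt{(1-\lambda)(1-\beta)}\big)^2$. For every sequence of monotone tests in the normal model, there are means satisfying (4), with all $\lambda_k=\lambda$, at which the rejection probability is at most its value for standard normal data plus $o(1)$. Further, $r_0>r^*(\beta,\lambda)$ when $\lambda<\beta<\beta_3$.

In this range, an optimal test must sometimes treat a larger absolute t-statistic as weaker evidence of heterogeneity.

## 5. Numerical values

Table 1 evaluates (7). The gain over monotone tests can be sizeable. For $\lambda=.1$ and $\beta=.5$, such tests need a value of $r$ that is at least 50 percent above the optimum. For given effects, $r$ is proportional to the sample size.

**Table 1.** Detection boundary $r^*(\beta,\lambda)$.

| Share $\lambda$ | $\beta=.25$ | $\beta=.50$ | $\beta=.70$ | $\beta=.90$ |
|---|---|---|---|---|
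| Known variances [12,13] | 0 | 0 | .200 | .468 |
| .1 | .025 (.032) | .071 (.108) | .220 (.231) | .490 |
| .5 | .125 | .250 | .356 (.375) | .603 |
| 1 | .250 | .500 | .700 | .900 |

Notes. Parentheses show $r_0$ from Proposition 1 where it applies and exceeds $r^*$.

## 6. Conclusions

This article examined how far the design-based test of equal subgroup effects can be improved when there are many large subgroups and $\lambda\le4p(1-p)$. Against total heterogeneity, its detection threshold cannot be improved. Against sparse heterogeneity, the limit is the boundary in (7), which the test in (9) attains as $\delta\to0$. In both cases, the unidentified variance term limits all tests, so better variance estimation cannot remove its cost.

The results are asymptotic and concern the worst case. We have not studied the finite sample calibration of (9). Our lower bounds use continuous outcomes, and they do not cover alternatives in which all remaining subgroups have exactly equal ATEs. We also have not treated covariate adjustment, clustered designs, or the exact limits for $\lambda>4p(1-p)$.

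## References

[1] Neyman J. On the application of probability theory to agricultural experiments (1923, translated). Stat Sci. 1990;5:465-472.

[2] Li X, Ding P. General forms of finite population central limit theorems with applications to causal inference. J Am Stat Assoc. 2017;112:1759-1769.

[3] Schochet PZ. Design-based RCT estimators and central limit theorems for baseline subgroup and related analyses. arXiv:2310.08726; 2023.

[4] Miratrix LW, Sekhon JS, Yu B. Adjusting treatment effect estimates by post-stratification in randomized experiments. J R Stat Soc B. 2013;75:369-396.

[5] Aronow PM, Green DP, Lee DKK. Sharp bounds on the variance in randomized experiments. Ann Stat. 2014;42:850-871.

[6] Ding P, Feller A, Miratrix L. Randomization inference for treatment effect variation. J R Stat Soc B. 2016;78:655-671.

[7] Ding P, Feller A, Miratrix L. Decomposing treatment effect variation. J Am Stat Assoc. 2019;114:304-317.

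[8] Fogarty CB. On mitigating the analytical limitations of finely stratified experiments. J R Stat Soc B. 2018;80:1035-1056.

[9] Sandoval RJ, Balakrishnan S, Feller A, Jordan MI, Waudby-Smith I. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744; 2026.

[10] Sudijono T, Dobriban E, Tchetgen Tchetgen E. Sharp minimax theory for randomized experiments. arXiv:2608.13822; 2026.

[11] Kandiros V, Harshaw C, Sävje F. A design-based minimax theory for network experiments. arXiv:2608.04909; 2026.

[12] Ingster YI. Some problems of hypothesis testing leading to infinitely divisible distributions. Math Methods Stat. 1997;6:47-69.

[13] Donoho D, Jin J. Higher criticism for detecting sparse heterogeneous mixtures. Ann Stat. 2004;32:962-994.

[14] Cai TT, Jeng XJ, Jin J. Optimal detection of heterogeneous and heteroscedastic mixtures. J R Stat Soc B. 2011;73:629-662.

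[15] Cai TT, Wu Y. Optimal detection of sparse mixtures against a given null distribution. IEEE Trans Inf Theory. 2014;60:2217-2232.

[16] Baraud Y. Non-asymptotic minimax rates of testing in signal detection. Bernoulli. 2002;8:577-606.

[17] Carpentier A, Verzelen N. Adaptive estimation of the sparsity in the Gaussian vector model. Ann Stat. 2019;47:93-126.

[18] Imbens GW. Nonparametric estimation of average treatment effects under exogeneity: a review. Rev Econ Stat. 2004;86:4-29.

[19] Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields. 1999;113:221-253.

[20] Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Stat. 2011;39:1012-1041.

[21] Kim AKH. Minimax bounds for estimation of normal mixtures. Bernoulli. 2014;20:1802-1818.

[22] Polyanskiy Y, Wu Y. Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943; 2021.

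[23] Rio E. Upper bounds for minimal distances in the central limit theorem. Ann Inst H Poincaré Probab Stat. 2009;45:802-817.

[24] Fang X, Koike Y. From p-Wasserstein bounds to moderate deviations. arXiv:2205.13307; 2022.

[25] Genovese CR, Jin J, Wasserman L, Yao Z. A comparison of the lasso and marginal regression. J Mach Learn Res. 2012;13:2107-2143.

[26] Wilson DJ. The harmonic mean p-value for combining dependent tests. Proc Natl Acad Sci USA. 2019;116:1195-1200.

[27] Hoeffding W. Probability inequalities for sums of bounded random variables. J Am Stat Assoc. 1963;58:13-30.

[28] Erdélyi A, Magnus W, Oberhettinger F, Tricomi FG. Higher Transcendental Functions, Vol. II, Chapter X. McGraw-Hill; 1953.

---

# Supplementary Materials

We write $\rho=1-\lambda$, $\sigma_k^2=1-\lambda_k$, and $\gamma=\sqrt{\log n/n_{\min}}$. The treated share of subgroup $k$ is $p_k$. The standard normal density is $\varphi$, and $\varphi_v$ is the $N(0,v)$ density. The constant $C$ may depend on fixed parameters but not on $n$ or the population. "With high probability" (whp) means with probability converging to 1. We prove uniform claims by considering an arbitrary sequence of populations in the relevant class.

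For $\lambda<1$, define

$$B(r)=\min_{0\le t\le1}\{t+rc(t)\}.$$

By (6), $B(r)<\beta$ if $r<r^*$, and $B(r)>\beta$ if $r>r^*$.

## A. Normal approximation and proof of Theorem 1(a)

We use two published inequalities. First, the mean of a simple random sample of size $m$, from values in an interval of length $A$, deviates from its expectation by more than $x$ with probability at most $2e^{-2mx^2/A^2}$ [27]. In particular,

$$\max_k|p_k-p|\le\gamma\quad\text{whp}. \tag{A.1}$$

Second, let $\mathcal W_2$ be the smallest root mean square distance over couplings of two distributions. If $\xi_j$ are independent and centered with total variance $V>0$, then [23]

$$\mathcal W_2\Big(\sum_j\xi_j,\ N(0,V)\Big)\le C\Big(\sum_jE\xi_j^4/V\Big)^{1/2}. \tag{A.2}$$

### A.1. Coupling with independent normal variables

We first need a bound that remains valid when the variance is near zero, as occurs when $\lambda_k$ is near 1.

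**Lemma A1.** Let $x_1,\dots,x_q$ sum to zero, with $q\ge4$ and $|x_i|\le A$. Let $S_m$ be the sum of a simple random sample of size $m$. Then $\mathcal W_2(S_m,N(0,\operatorname{Var}S_m))\le CA$ for an absolute constant $C$.

*Proof.* Denote the distance by $\delta_m$. Then $\delta_0=0$ and $\delta_m=\delta_{q-m}$, so let $1\le m\le q/2$. Order the values at random, form $m$ pairs from the first $2m$, and select one member of each pair by a fair coin. This gives

$$S_m=\tfrac12S_{2m}+\sum_{j=1}^m\iota_jd_j,$$

where $d_j$ is half the difference within pair $j$ and the $\iota_j$ are independent signs. Let $V=\sum_jd_j^2$. Applying (A.2) given the ordering, we can replace the last sum by $\sqrt V N$, with $N$ independent of the ordering, at a cost of $CA$ in $\mathcal W_2$.

Comparing sampling with and without replacement gives

$$Ed_1^2d_2^2\le\frac{q(q-1)}{(q-2)(q-3)}(Ed_1^2)^2.$$

Since $|d_j|\le A$, it follows that $\operatorname{Var}V\le CA^2EV$. Hence $E(\sqrt V-\sqrt{EV})^2\le CA^2$, and we can replace $V$ by $EV$ at a further cost of $CA$. Finally, $\operatorname{Var}S_m=\frac14\operatorname{Var}S_{2m}+EV$, so $\delta_m\le CA+\frac12\delta_{2m}$. Taking the maximum over $m$ proves the lemma. ∎

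**Lemma A2.** Under (C1)-(C3), the trial can be constructed jointly with independent standard normal variables $N_1,\dots,N_K$ so that:

(a) $\max_k|\hat s_k/s_k-1|=o_p(K^{-1/2})$;

(b) $\sum_k\{(\hat\tau_k-\tau_k)/s_k-\sigma_kN_k\}^2=o_p(1)$;

(c) $(\hat\tau-\tau)^2\sum_ks_k^{-2}=O_p(1)$.

*Proof.* Condition on treated shares that satisfy (A.1). The treated sets in the subgroups are then independent simple random samples.

By (C3) and Hoeffding's inequality, all research group means of $\varepsilon_i(t)/\sqrt{v_k}$ and $\varepsilon_i^2(t)/v_k$ are within $C\gamma(\log n)^2$ of their expectations whp. This is $o(K^{-1/2})$ by (C2), which gives (a).

Next, $\hat\tau_k-\tau_k=\sum_iT_ix_i$, summing over subgroup $k$, where

$$x_i=\frac{\varepsilon_i(1)}{n_kp_k}+\frac{\varepsilon_i(0)}{n_k(1-p_k)},\qquad \frac{|x_i|}{s_k}\le\frac{C\log n}{\sqrt{n_k}}.$$

Its conditional mean is zero, and its conditional standard deviation is

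$$\frac{1}{\sqrt{n_k(n_k-1)}}\left\|\sqrt{\frac{1-p_k}{p_k}}\,\varepsilon(1)+\sqrt{\frac{p_k}{1-p_k}}\,\varepsilon(0)\right\|,$$

using the Euclidean norm over the subgroup. This equals $\sigma_ks_k$ at $p_k=p$, and is within $C\gamma s_k$ of that value by the triangle inequality. Apply Lemma A1 independently in each subgroup. The sum in (b) then has conditional expectation at most $CK(\log n)^2/n_{\min}\to0$. If (A.1) fails, take the $N_k$ independent of the trial. The $N_k$ are independent standard normal given the shares, and hence also unconditionally.

Finally, the conditional expectation of the quantity in (c) is at most $C(\sum_k\pi_kv_k)(\sum_k\pi_k/v_k)\le CM$. ∎

### A.2. Proof of Theorem 1(a)

Let $X_k=\theta_k+\sigma_kN_k$, and let $P$ project onto the orthogonal complement of the vector $(1/s_k)$. Then $\Delta=\|P\theta\|^2$, and Lemma A2 gives

$$\sqrt Q=\{1+o_p(K^{-1/2})\}\{\|PX\|+o_p(1)\}.$$

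The square root of the critical value is $\sqrt K+\Phi^{-1}(1-\alpha)/\sqrt2+o(1)$. Under the null, $\|PX\|\le(\sum_kN_k^2)^{1/2}$, and the latter minus $\sqrt K$ converges in distribution to $N(0,\frac12)$. This proves the size claim.

Under the alternative, expanding the square and using Chebyshev's inequality gives

$$\|PX\|^2\ge\Delta+\rho K-O_p(\sqrt{\Delta+K}).$$

Thus $\|PX\|\ge\sqrt{\Delta+\rho K}-O_p(1)$. If $\zeta=\infty$, then $\sqrt{\Delta+\rho K}-\sqrt K\to\infty$, and the test rejects whp. ∎

## B. Proofs of the lower bounds

We first construct distributions over finite populations whose observed data resemble data under the null. We then choose the distribution of the subgroup ATEs.

### B.1. Random populations and proof of Theorem 1(b)

Let $\eta=\log n/\sqrt{n_{\min}}$, so that $\gamma=o(\eta)$ and $\eta=o(K^{-1/2})$. Set $d^2=\lambda(1-\eta)/\{p(1-p)\}$. The assumption $\lambda\le4p(1-p)$ ensures that $d^2<4$. For person $i$ in subgroup $k$, let

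$$Y_i(t)=\mu_k+u_i+(t-\tfrac12)\,d\,\xi_i, \tag{B.1}$$

where $\mu_k\sim N(0,1)$, $u_i\sim N(0,1-d^2/4)$, and $\xi_i\sim N(0,1)$ are all independent.

Call this distribution $\Pi_1$, and let $\Pi_0$ be its version with $d=0$. Under $\Pi_1$, we have $\tau_k=dW_k/\sqrt{n_k}$, where the normalized subgroup sums $W_k=n_k^{-1/2}\sum_i\xi_i$ are independent standard normal. For $h\ge0$ with $\int h\varphi=1$, let $\Pi_h$ have density $\prod_kh(W_k)$ relative to $\Pi_1$.

The residuals $\varepsilon_i(t)$ are independent of the $W_k$, so their distribution does not depend on $h$. Normal and chi-square tail bounds show that whp, for all $i$, $k$, and $t$,

$$|\varepsilon_i(t)|\le2\sqrt{\log n},\qquad \Omega_k^2(t)=1+O(\gamma),\qquad \Omega^2(\tau_k)=d^2\{1+O(\gamma)\}. \tag{B.2}$$

Thus (C3) and $\max_k\lambda_k\le\lambda$ hold whp under every $\Pi_h$. Similarly, $\Pi_0$ yields a null population that satisfies (C3) whp.

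**Lemma B1.** Let $\mathcal H^2(h)=\int(\sqrt{Uh}-1)^2\varphi$. For every test and class $\mathcal A$,

$$\Pi_h(\mathcal A)\times(\text{minimum power over }\mathcal A)\le\text{size}+\sqrt{K\mathcal H^2(h)}+o(1).$$

*Proof.* Condition on assignments that satisfy (A.1). Under both $\Pi_0$ and $\Pi_1$, the vectors of observed subgroup outcomes are independent with distribution $N(0,I+\mathbf 1\mathbf 1')$. Under $\Pi_h$, their relative density is $\prod_kE_{\Pi_1}[h(W_k)\mid y]$.

For $i$ in subgroup $k$, $\operatorname{Cov}(W_k,y_i)=(T_i-\frac12)d/\sqrt{n_k}$. The squared multiple correlation of $W_k$ with the data is therefore

$$R_k^2=\frac{d^2}{4}-\frac{d^2n_k(p_k-\frac12)^2}{n_k+1}\le d^2\left\{p_k(1-p_k)+\frac1{4n_k}\right\}\le\lambda$$

for large $n$, because $\gamma=o(\eta)$.

Define $U_Rh(x)=Eh(Rx+\sqrt{1-R^2}N)$. The $k$th factor of the density is $U_{R_k}h$ evaluated at a standard normal statistic. Now $U_{R_k}=U_{R_k/\sqrt\lambda}\,U$, and $x\mapsto(\sqrt x-1)^2$ is convex. By Jensen's inequality, the squared Hellinger distance for subgroup $k$ is at most $\mathcal H^2(h)$.

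Squared Hellinger distance is subadditive over products, and the Hellinger distance bounds total variation. The average rejection probabilities under $\Pi_h$ and $\Pi_0$ thus differ by at most $\sqrt{K\mathcal H^2(h)}+o(1)$. The former is at least the left side of the claim, and the latter is at most the size plus $o(1)$. ∎

To prove Theorem 1(b), take $h=1$. By (B.2), $\Delta=\lambda\{1+O(\eta)\}\min_c\sum_k(W_k-c\sqrt{n_k})^2$ whp, and the minimum has a $\chi^2_{K-1}$ distribution. Hence $\Pi_1(\mathcal D(\lambda,D))\to1-\Phi(\zeta)$, and Lemma B1 gives the result. ∎

### B.2. A Hermite identity

We use the following standard facts [28]. The $\psi_j$ form an orthonormal basis of $L^2(\mathbb R)$. Each is $e^{-x^2/2}$ times a real polynomial of degree $j$ with the parity of $j$. They satisfy $|\psi_j|\le1$ and $|\psi_j'|\le\sqrt{2j+2}$. Mehler's formula states that for $z>0$,

$$\sum_{j\ge0}e^{-jz}\psi_j(x)\psi_j(y)=C_z\exp\left\{-\frac{x^2+y^2}{2\tanh z}+\frac{xy}{\sinh z}\right\}, \tag{B.3}$$

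where $C_z=\{\pi(1-e^{-2z})\}^{-1/2}$. The exponent is $-x^2\tanh(z/2)$ at $y=x$, and $-x^2\coth(z/2)$ at $y=-x$.

For $\lambda<1$, let $f_j(x)=e^{x^2/4}\psi_j(bx)$. These functions form a complete orthogonal system in $L^2(\varphi)$ with equal norms. They are bounded because $b^2>\frac12$. From $\cosh\omega=1/\lambda$, we obtain

$$\frac{a^2}{\tanh(\omega/2)}=\frac1\rho,\qquad\frac{b^2}{\tanh(\omega/2)}=\frac{1+\lambda}{2\rho},\qquad\frac{ab}{\sinh(\omega/2)}=\frac{\sqrt\lambda}{\rho}.$$

It follows that $e^{-w^2/2}\varphi_\rho(x-\sqrt\lambda w)e^{x^2/4}$ is a constant multiple of (B.3) evaluated at $(aw,bx)$ with $z=\omega/2$. Integrating against $\psi_j(bx)$ gives

$$(Uf_j)(w)=\kappa\,e^{-j\omega/2}e^{w^2/2}\psi_j(aw), \tag{B.4}$$

where $\kappa>0$ depends only on $\lambda$.

### B.3. The masking distribution and proof of Theorem 2(b)

**Lemma B2.** Let $0<r<r^*(\beta,\lambda)$ and $w_0=\sqrt{2rL/\lambda}$. For large $K$, there are even functions $h\ge0$ with $\int h\varphi=1$ such that

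$$K\mathcal H^2(h)\to0,\qquad\int_{|w|\ge w_0}h\varphi\ge2K^{-\beta},\qquad\int w^2h\varphi=O(1).$$

*Proof.* If $\lambda=1$, then $r<\beta$ and $h=1$ suffices. Otherwise, choose $t\in(0,1)$ with $t+rc(t)<\beta$. Let $I=\{w_0\le|w|\le w_0+1\}$. Let $H=H_*1_I$, where the constant $H_*$ makes $\int H\varphi=2K^{-\beta}$. Then $H_*=K^{r/\lambda-\beta+o(1)}$.

In each of two cases, we construct an even $h$ with $\int h\varphi=1$ and $\sup|h-1-H|\to0$. This gives nonnegativity and the last two properties, so it remains to bound $\mathcal H^2(h)$.

*Case 1: $t\le\frac12$.* Let $H_j$ be the coefficients of $H$ in the orthonormal basis $\chi_j(w)=\sqrt a\,\psi_j(aw)$. They vanish for odd $j$, and $H_j^2\le2H_*^2\int_I\chi_j^2$. Using $\min(1,x)\le x^{2t}$ and (B.3) with $z=2t\omega$,

$$\sum_jH_j^2\min\{1,Ke^{-j\omega}\}\le CK^{2t}H_*^2e^{-a^2w_0^2\tanh(t\omega)}=K^{2\{t+rc(t)-\beta\}+o(1)}. \tag{B.5}$$

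The right side decreases as a power of $K$. Now remove the low-order terms from $H$ by setting

$$\tilde H=H-\sum_{j\le L/\omega}H_j\chi_j.$$

By (B.5) and the Cauchy-Schwarz inequality, $\sup|\tilde H-H|\to0$.

The operator $U$ is self-adjoint on $L^2(\varphi)$. So by (B.4), the inner product of $U\tilde H$ with $f_j$ is a fixed constant times $e^{-j\omega/2}\int\tilde H\chi_j$. Parseval's identity and (B.5) give

$$\int(U\tilde H)^2\varphi=C\sum_{j>L/\omega}H_j^2e^{-j\omega}=o(1/K).$$

In particular, $\int\tilde H\varphi=\int(U\tilde H)\varphi\to0$. Set $h=1+\tilde H-\int\tilde H\varphi$. Then $\mathcal H^2(h)\le\int(Uh-1)^2\varphi=o(1/K)$.

*Case 2: $t>\frac12$.* Here $\beta>\frac12$, and a sparse mixture of the kind used in [14] suffices. Set $h=1-2K^{-\beta}+H$. Since $(\sqrt{1+x}-1)^2\le\min(x,x^2)\le x^{1/t}$ for $x\ge0$,

$$\mathcal H^2(h)\le8K^{-2\beta}+2\int(UH)^{1/t}\varphi.$$

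We can write $UH=\int H(w)\varphi(w)k_w\,dw$, where $k_w(x)=\varphi_\rho(x-\sqrt\lambda w)/\varphi(x)$. A normal integral shows that $k_w$ has norm $C\exp\{c(t)\lambda w^2/2\}$ in $L^{1/t}(\varphi)$. By Minkowski's inequality,

$$\int(UH)^{1/t}\varphi\le K^{\{rc(t)-\beta\}/t+o(1)}=o(1/K).\qquad∎$$

To prove Theorem 2(b), apply Lemma B2 with some $r'\in(r,r^*)$. Under $\Pi_h$, the $W_k$ are independent with mean zero and bounded variance, so $\bar W=\sum_k\sqrt{\pi_k}W_k=O_p(1)$. By (B.2), whp and uniformly in $k$,

$$\theta_k=\{1+o(1)\}\sqrt\lambda\,(W_k-\sqrt{\pi_k}\,\bar W).$$

The number of $k$ with $\sqrt\lambda|W_k|\ge\sqrt{2r'L}$ is binomial with mean at least $2K^{1-\beta}$. Hence (4) holds whp, so $\Pi_h(\mathcal S(\lambda,\beta,r))\to1$. Lemma B1 completes the proof. ∎

## C. Proof of Theorem 2(a)

Fix $\delta\in(0,\frac14)$. We first study the function $f$, then the test in (9), and finally combine tests across $(\lambda,\delta)$.

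### C.1. Properties of the test function

Let $\lambda<1$. The function $\psi_j^2(y/\sqrt2)$ is $e^{-y^2/2}$ times a polynomial of degree $2j$. It can thus be written as $\sum_{i\le2j}c_{ji}\psi_i(y)$, where $\sum_ic_{ji}^2=\int\psi_j^4(y/\sqrt2)\,dy\le\sqrt2$. By (B.4), the equation $Uf=g$ is solved by

$$f=\frac{K^{-1-\delta}}{\kappa}\sum_{j\text{ odd},\ j\le L^2}\min\{1,\sqrt Ke^{-j\omega}\}\sum_{i\le2j}c_{ji}e^{i\omega/2}f_i. \tag{C.1}$$

**Lemma C1.** The function $f$ has the following properties:

(a) $|f(x)|+|f'(x)|/(1+|x|)\le CL^5K^{-1/2-\delta}e^{x^2/4}$ for all $x$.

(b) $Ef(\sigma N)\le CL^2K^{-1-\delta}$ for $0\le\sigma\le1$.

(c) If $\rho\le\sigma^2\le1$, then $Ef(\theta+\sigma N)\ge0$ for all $\theta$. For fixed $r>0$, this expectation is at least $K^{B(r)-1-\delta-o(1)}$, uniformly over these $\sigma$ and over $\sqrt{2rL}\le|\theta|\le4\sqrt L$.

*Proof.* For (a), note that (C.1) has at most $CL^4$ terms, each with a coefficient of at most $CK^{-1/2-\delta}$ in absolute value. The bounds on $\psi_i$ and $\psi_i'$ give the claim.

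For $\sigma^2\ge\rho$, we have

$$Ef(\theta+\sigma N)=Eg\big(\theta/\sqrt\lambda+sN\big),\qquad s^2=(\sigma^2-\rho)/\lambda\in[0,1]. \tag{C.2}$$

Let $\theta=0$. Then $E[e^{s^2N^2/2}\psi_j^2(asN/\sqrt2)]\le C$, using $|\psi_j|\le1$ when $s\le\frac12$ and $\int\psi_j^2=1$ when $s>\frac12$. This gives (b) for $\sigma^2\ge\rho$.

For smaller $\sigma$, note that $Uf=g$ extends to complex arguments by analyticity. With $\mathrm i=\sqrt{-1}$ and $w$ real,

$$g(\mathrm iw)=e^{\lambda w^2/(2\rho)}\int f(x)\varphi_\rho(x)e^{\mathrm i\sqrt\lambda\,wx/\rho}\,dx.$$

For odd $j$, $\psi_j$ is purely imaginary on the imaginary axis, so $g(\mathrm iw)\le0$. The Fourier transform of $f\varphi_\rho$ is therefore nonpositive. If $0<\sigma^2<\rho$, the ratio $\varphi_{\sigma^2}/\varphi_\rho$ is a positive multiple of a normal characteristic function. Fubini's theorem then gives $\int f\varphi_{\sigma^2}\le0$. The case $\sigma=0$ follows by continuity, which completes (b).

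For (c), nonnegativity follows from (C.2). For the lower bound, take $\theta>0$, as $g$ is even, and restrict (C.2) to $0\le N\le1$. It suffices to bound $g(w)$ along any sequence with $w^2/(2L)\to u\in[r/\lambda,\infty)$.

Put $y=aw/\sqrt2$ and $V_j=1-2j\omega/L$, so that the weight in (8) is $K^{\min(0,V_j/2)}$. Subtracting (B.3) at $(y,-y)$ from (B.3) at $(y,y)$ shows that for each $t>0$,

$$\sum_{j\text{ odd}}K^{tV_j}\psi_j^2(y)=K^{\Lambda(t)+o(1)},\qquad\Lambda(t)=t-u\,\frac{\tanh(t\omega)}{\tanh\omega}. \tag{C.3}$$

Normalize the terms of this sum to form a probability distribution on $j$. Markov's inequality, with (C.3) at values slightly above and below $t$, shows that $V_j\to\Lambda'(t)$ in probability under this distribution. The indices with $V_j$ near $\Lambda'(t)$ are $O(L)$, so they appear in (8). Keeping only these indices, the sum in (8) is at least

$$K^{\Lambda(t)-t\Lambda'(t)+\min\{0,\Lambda'(t)/2\}-o(1)}. \tag{C.4}$$

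Let $t^*$ minimize $\Lambda$ on $[0,\frac12]$. If $t^*$ is interior, then $\Lambda'(t^*)=0$, and if $t^*=\frac12$, then $\Lambda'(t^*)\le0$. In both cases, (C.4) at $t^*$ equals $K^{\Lambda(t^*)-o(1)}$. If $t^*=0$, then $\Lambda'(0)\ge0$, and the same bound follows by letting $t\downarrow0$.

Finally, $e^{w^2/2}=K^{u+o(1)}$ and $u+\Lambda(t^*)=t^*+\lambda u\,c(t^*)\ge B(r)$. ∎

### C.2. Size and power for fixed $\lambda$ and $\delta$

**Lemma C2.** The size of the test in (9) converges to 0. Its minimum power over $\mathcal S(\lambda,\beta,r)$ converges to 1 if $\lambda<1$ and $B(r)\ge\beta+2\delta$, or if $\lambda=1$ and $\min(r,1)\ge\beta+2\delta$.

*Proof.* Let $e(x)=K^{-1-\delta}\exp(x^2/2)$. This equals 1 at $z=\sqrt{2(1+\delta)L}$.

*Step 1: Reduction to the normal model.* If some $|\theta_k|>4\sqrt L$, then Lemma A2 gives $|Z_k|>z$ whp, and the test rejects. Passing to subsequences, we may therefore assume $\max_k|\theta_k|\le4\sqrt L$.

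With $X_k=\theta_k+\sigma_kN_k$, Lemma A2 now gives $\|Z-X\|=o_p(\sqrt L)$. Choose constants $\ell$ with $1\le\ell=o(\sqrt L)$ such that $\|Z-X\|\le\ell$ whp, and set $z'=z+\ell$.

On this event, suppose that $\Gamma_1(Z)<1$ or $\Gamma_1(X)<1$. Then all $|X_k|$ and $|Z_k|$ are at most $z'$, and $e(\cdot)$ changes by a factor of at most $\exp(\ell z')=K^{o(1)}$ between $X_k$ and $Z_k$. Lemma C1(a) gives $f'(x)^2\le K^{-\delta+o(1)}e(x)$ on $[-z',z']$. The mean value theorem and the Cauchy-Schwarz inequality then yield

$$\Gamma_1(Z)=K^{o(1)}\Gamma_1(X),\qquad\Gamma_2(Z)=\sum_k\bar f(X_k)+o(1), \tag{C.5}$$

where $\bar f(x)=f(x)1\{|x|\le z'\}$.

*Step 2: Moments after truncation.* Let $m_k=E\min\{1,e(X_k)\}$ and $m=\sum_km_k$. Lemma C1(a) gives $f(x)^2\le K^{-\delta+o(1)}e(x)$ for all $x$. Also, $e(x)\le K^{o(1)}$ for $|x|\le z'+1$. Hence

$$\operatorname{Var}\sum_k\bar f(X_k)\le K^{-\delta+o(1)}m. \tag{C.6}$$

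Call subgroup $k$ *inner* if $|\theta_k|\le(1-\sigma_k^2/2)z'$, and *outer* otherwise. The distribution of $X_k$, weighted by $\sqrt{e(x)}$, is a multiple of a normal distribution with mean $\theta_k/(1-\sigma_k^2/2)$ and variance at most 2. Its density falls by a factor of at least $\exp(1/4)$ for each unit moved away from the mean.

Consider the weighted mass of $\{|x|>z'\}$ for an inner subgroup, or of $\{|x|\le z'\}$ for an outer one. By summing a geometric series, it is at most $C$ times the weighted mass of the band $z'-1\le|x|\le z'+1$. (If $\sigma_k=0$, it is zero.) On the band, $1\le e(x)\le K^{o(1)}$, so the band has weighted mass at most $K^{o(1)}m_k$. Therefore,

$$\Big|E\sum_k\bar f(X_k)-\sum_{k\text{ inner}}Ef(X_k)\Big|\le K^{-\delta/2+o(1)}m. \tag{C.7}$$

*Step 3: Size.* Under the null, all $\theta_k=0$, all subgroups are inner, and

$$m\le K\,E\min\{1,e(N)\}\le K^{-\delta+o(1)}.$$

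By Markov's inequality, $\sum_k\min\{1,e(X_k)\}\le K^{-\delta/2}$ whp, in which case $\Gamma_1(X)\le K^{-\delta/2}$. By Lemma C1(b), (C.6), and (C.7), we also have $\sum_k\bar f(X_k)\le\frac12$ whp. By (C.5), the test does not reject whp.

*Step 4: Power.* Call a subgroup a *signal* if it is counted in (4). If $m\ge K^{\delta/4}$, Chebyshev's inequality gives $\Gamma_1(X)\ge m/2$ whp. By (C.5), this rules out $\Gamma_1(Z)<1$, so the test rejects whp. This covers $\lambda=1$, because each signal then has $m_k\ge\frac12\min(1,K^{r-1-\delta})$, so $m\ge\frac12K^\delta$.

It remains to consider $\lambda<1$ and $m<K^{\delta/4}$. For an outer signal, let $y=|\theta_k|/\sqrt{2L}$, so that $y\ge\sqrt r$ and $y\ge1-\sigma_k^2/2$. The normal tail bound gives

$$m_k\ge K^{-\delta}\Pr(|X_k|\ge\sqrt{2L})\ge K^{-\delta-(1-y)_+^2/\sigma_k^2-o(1)}.$$

We claim that $(1-y)_+^2/\sigma_k^2\le1-B(r)$. This is clear if $y\ge1$, because $B(r)\le1$. Otherwise, let $t=1-(1-y)/\sigma_k^2\in[\frac12,1)$. Since $\sigma_k^2\ge\rho$, we have $\lambda+\rho t\ge y$, and so

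$$B(r)\le t+y^2c(t)\le t+y(1-t)=1-(1-y)^2/\sigma_k^2.$$

Each outer signal thus contributes at least $K^{\beta-1+\delta-o(1)}$ to $m$. As $m<K^{\delta/4}$, at least $\frac12K^{1-\beta}$ signals are inner for large $K$.

By Lemma C1(c) and (C.7), $E\sum_k\bar f(X_k)\ge K^{\delta-o(1)}$. By (C.6), the variance converges to zero. Hence $\sum_k\bar f(X_k)\ge2$ whp. By (C.5), either $\Gamma_1(Z)\ge1$ or $\Gamma_2(Z)\ge1$ whp. ∎

### C.3. Combining the tests

List the rational pairs $(\lambda',\delta)\in(0,1]\times(0,\frac14)$. By Lemma C2, we can let $J_n\to\infty$ so slowly that the sizes of the first $J_n$ tests sum to $o(1)$. Reject if any of these tests rejects.

Let $r>r^*(\beta,\lambda)$. If $\lambda=1$, Lemma C2 applies with $\lambda'=1$ and a small rational $\delta$. If $\lambda<1$, then $B(r)>\beta$, and $B(r)$ is continuous in $\lambda$ by (5). There is then a rational pair with $\lambda'\ge\lambda$ for which Lemma C2 applies. In either case, the pair is eventually included, and $\mathcal S(\lambda,\beta,r)\subset\mathcal S(\lambda',\beta,r)$. This proves Theorem 2(a). ∎

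## D. Details for Remark 4 and Proposition 1

### D.1. The four phases

The inequalities $\sinh\omega>\omega$ and $\tanh(\omega/2)<\omega/2$ give $\lambda<\beta_1<(1+\lambda)/2$, which orders the breakpoints. From (5),

$$-\frac1{c'(t)}=\begin{cases}\lambda\beta_1\cosh^2(t\omega),&0<t<\frac12,\\(\lambda+\rho t)^2,&\frac12<t<1.\end{cases}$$

This function is increasing, with an upward jump at $t=\frac12$ from $(1+\lambda)\beta_1/2$ to $(1+\lambda)^2/4$. Thus $c$ is strictly convex, and the minimizer of $t+rc(t)$ is:

- $t=0$, for $r\le\lambda\beta_1$;
- the solution of $r=\lambda\beta_1\cosh^2(t\omega)$, for $\lambda\beta_1\le r\le(1+\lambda)\beta_1/2$;
- $t=\frac12$, for $(1+\lambda)\beta_1/2\le r\le(1+\lambda)^2/4$;
- $t=(\sqrt r-\lambda)/\rho$, for $(1+\lambda)^2/4\le r\le1$.

Substituting these values into $B(r^*)=\beta$ gives (7).

### D.2. Proof of Proposition 1

Since $r_0>\lambda^2$, we may increase $r$ so that $\lambda^2\le r<r_0$. Let $\mu=\sqrt{2rL}$ and $\epsilon=2K^{-\beta}$. Independently set each $\theta_k$ to $\mu$ with probability $\epsilon$, and to 0 otherwise. Then (4) holds whp.

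The condition $r<r_0$ means that $1-\beta-(1-\sqrt r)^2/\rho<0$. A union bound therefore gives $\max_k|X_k|\le\sqrt{2L}$ whp. We show that $\tilde X_k=|X_k|1\{|X_k|\le\sqrt{2L}\}$ is stochastically smaller than $|N|$ for large $K$. For $0\le z\le\sqrt{2L}$,

$$\Pr(\tilde X_k>z)\le\Pr(\sqrt\rho|N|>z)+\epsilon\min\big\{\Pr(\sqrt\rho|N|\le z),\ \Pr(|\mu+\sqrt\rho N|>z)\big\}.$$

For $z\le1$, the first term is below $\Pr(|N|>z)$ by at least $z/C$, and the second is at most $C\epsilon z$.

For $z\ge1$, the first term is at most $(1-1/C)\Pr(|N|>z)$. Writing $z=x\sqrt{2L}$, the ratio of the second term to $\Pr(|N|>z)$ is at most

$$K^{-\beta+x^2-(x-\sqrt r)_+^2/\rho+o(1)}.$$

Because $\sqrt r\ge\lambda$, the leading exponent increases in $x$ on $[0,1]$, and it is negative at $x=1$. This establishes the stochastic ordering.

The coordinates are independent, so they can be coupled with standard normal variables such that $\tilde X_k\le|N_k|$ for all $k$. The average rejection probability of a monotone test is then at most its value for standard normal data plus $o(1)$. The same bound must hold for some mean vector that satisfies (4).

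To compare the boundaries, let $c_0(t)=(1-t)/(\lambda+\rho t)$ on all of $[0,1]$. Differentiation gives $r_0=\max_{0\le t\le\beta}(\beta-t)/c_0(t)$, with the unique maximizer $t_0=(\sqrt{r_0}-\lambda)/\rho$. This lies in $(0,\frac12)$ when $\lambda<\beta<\beta_3$.

For $0<t<\frac12$, the inequality $c(t)>c_0(t)$ is equivalent to

$$t\coth(t\omega)\tanh\omega-(\lambda+\rho t)>0.$$

The left side is strictly convex and vanishes at $t=\frac12$ and $t=1$, so it is positive on $(0,\frac12)$. Thus $c\ge c_0$ everywhere, with strict inequality at $t_0$, and hence $r^*<r_0$. ∎
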